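# Spurious local minima of quadratic binding from cubic extensions of finite fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector symbolic architectures store a set of pairs by binding each pair into a vector and adding the results. Hiratani and Sompolinsky found that numerical optimization of a quadratic binding in 48 dimensions converges to a binding based on the octonions, which is more accurate than the holographic reduced representation (HRR). Here we ask how poor a local minimum of the unbinding error can be. We consider a fixed number of Gaussian pairs, a composition of the same dimension $N$ as the inputs, and the error averaged over both directions of unbinding.

We show that the octonion binding is the first member of an infinite family of local minima. For every power of two $q\ge2$ except $q=8$, the norm of the field with $q^3$ elements defines a local minimum in dimension $q^3$, isolated up to the symmetries of the loss. Its stability is governed by Kloosterman sums. For one pair, the errors are $1/5,\ 11/27,\ 239/495,\ldots$, and they tend to $1/2$, the large-$N$ error of HRR. For large $q$, these minima also locally attract the fixed-point algorithm that discovered the octonion binding.

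For large $N$ divisible by eight, every fixed open interval between the octonion and HRR errors contains the errors of at least $\exp(cN^{1/7})$ inequivalent local minima. Conversely, no local minimum with equal binding and unbinding tensors exceeds the large-$N$ error of HRR by more than $2/N$.

## 1 Introduction

A memory of a scene has to record which object was in which place. In a vector symbolic architecture, an object and a place are vectors $\boldsymbol a_\mu$ and $\boldsymbol b_\mu$, and a scene with $L$ objects is stored as

$$
\boldsymbol c=\sum_{\mu=1}^L\psi(\boldsymbol a_\mu,\boldsymbol b_\mu).
$$

Either member of a pair can then serve as a query for the other. The classical choices of the binding $\psi$, the tensor product (Smolensky, 1990) and HRR (Plate, 1995), were designed by hand. A neural circuit might instead acquire its binding by gradually reducing its retrieval error.

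Hiratani and Sompolinsky (2022) optimized this error over quadratic bindings. At $N=48$ and $L=1$, all ten of their random initializations converged to an error of $1/5$, compared with about $1/2$ for HRR. They explained this value by block-wise octonion multiplication. Their perturbation experiments indicated one other local minimum, block-wise quaternion multiplication, with error $1/3$. Both solutions come from the Hurwitz matrix equations, which are solvable only in dimensions 1, 2, 4 and 8.

These observations might suggest that all stable bindings are assembled from a few small blocks and are clearly better than HRR. We therefore ask: **how poor can a local minimum of the unbinding error be?**

We find that a local minimum can lose essentially the whole advantage over HRR. The octonions can be constructed from the field extension $\mathbb F_8/\mathbb F_2$. Applied to $\mathbb F_{q^3}/\mathbb F_q$ with $q=2^e$, the same construction gives indecomposable bindings of unbounded dimension. They are stable for every $q\ne8$, and their errors approach that of HRR. Among local minima with equal binding and unbinding tensors, this limit is the worst possible. We state the results in the main text and prove them in the Appendix.

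## 2 Quadratic binding

We use the model of Hiratani and Sompolinsky (2022) with $\dim\boldsymbol c=N$. The vectors $\boldsymbol a_\mu,\boldsymbol b_\mu\in\mathbb R^N$ are independent standard Gaussians, and $L\ge1$. Three real $N\times N\times N$ tensors define binding and unbinding:

$$
c_k=\sum_{\mu,i,j}P_{ijk}a_i^\mu b_j^\mu,\qquad
\hat a_i=\sum_{j,k}Q_{ijk}b_j^1c_k,\qquad
\hat b_j=\sum_{i,k}R_{ijk}a_i^1c_k .
$$

The errors are

$$
\ell_a=\tfrac1N\mathbb E\|\boldsymbol a_1-\hat{\boldsymbol a}\|^2,\qquad
\ell_b=\tfrac1N\mathbb E\|\boldsymbol b_1-\hat{\boldsymbol b}\|^2,\qquad
\ell=\tfrac12(\ell_a+\ell_b).
$$

With optimal scaling, the error of the octonion binding and the large-$N$ error of HRR are

$$
\ell_{\rm oct}=\frac{8L-6}{8L+2},\qquad \ell_{\rm HRR}=\frac{L}{L+1}.
$$

Both $\ell_a$ and $\ell_b$ are invariant under $O(N)\times O(N)\times GL(N)$. Here $(g_1,g_2,g_3)$ acts on $P$ by $g_1\otimes g_2\otimes g_3$, and on $Q$ and $R$ by $g_1\otimes g_2\otimes g_3^{-T}$. Triples on the same orbit are called *equivalent*.

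A *nondegenerate minimum* is a critical point of $\ell$ whose Hessian is positive semidefinite, with kernel equal to the tangent space of the orbit. The Hessian is then positive definite on a slice transverse to the orbit. Thus every nearby triple is either equivalent to the minimum or has a strictly larger error.

When we call a single tensor $T$ a nondegenerate minimum, we mean the point $P=Q=R=T$. The three tensors are still perturbed independently.

## 3 Local minima from cubic Boolean functions

### 3.1 A family of fixed points

Let $\alpha:\mathbb F_2^n\to\mathbb F_2$ be a polynomial of degree at most three with $\alpha(0)=0$. Define $f(x,y)$ by replacing each monomial of $\alpha$, with $i<j<k$, according to

$$
z_i\mapsto x_iy_i,\qquad z_iz_j\mapsto x_iy_j,\qquad
z_iz_jz_k\mapsto x_ix_jy_k+x_iy_jx_k+y_ix_jx_k . \tag{1}
$$

With $N=2^n$ and indices in $\mathbb F_2^n$, put

$$
(T_\alpha)_{xyk}=N^{-1/2}(-1)^{f(x,y)}\delta_{x+y,k}. \tag{2}
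$$

Up to scale, this is the multiplication tensor of a twisted group algebra of the kind studied by Morier-Genoud and Ovsienko (2011). The function equal to one at every $z\neq0$ gives the quaternions for $n=2$ and the octonions for $n=3$ (Albuquerque and Majid, 1999).

The relevant properties of $T_\alpha$ are encoded in the Walsh spectrum

$$
\hat\alpha(\xi)=2^{-n}\sum_z(-1)^{\alpha(z)+\xi\cdot z}.
$$

We define

$$
\tau=-\hat\alpha(0),\qquad \lambda=\frac1{L+1-\tau},\qquad B_\alpha=\sqrt\lambda\,T_\alpha,
$$

and call $B_\alpha$ a *cubic binding*. The word cubic refers to its sign pattern. The binding itself is bilinear.

**Result 1** (Appendix B.1). *Every cubic binding is a critical point of both $\ell_a$ and $\ell_b$, with*

$$
\ell_a=\ell_b=\frac{L-\tau}{L+1-\tau}.
$$

### 3.2 Stability from the Walsh spectrum

Which of these fixed points are stable? Let $\gamma_-,\gamma_+\ge0$ be the smallest numbers such that $-\gamma_-\le\hat\alpha(\xi)\le\gamma_+$ for all $\xi\ne0$.

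**Result 2** (Appendix B.2). *The following statements hold for every $L\ge1$.*

1. *The binding $B_\alpha$ is a nondegenerate minimum if*
$$
3\gamma_-<\tau,\qquad \tau-\gamma_-\le\tfrac14,\qquad \tau+\gamma_-+2\gamma_+\le\tfrac34 . \tag{3}
$$
2. *The quaternion and octonion blocks are nondegenerate minima.*
3. *The binding $B_\alpha$ is not a local minimum if there are nonzero $\xi_1,\xi_2,\xi_3$ with $\xi_1+\xi_2+\xi_3=0$ and $\tau+\sum_m\hat\alpha(\xi_m)<0$.*

The last two conditions in Eq. 3 hold whenever all Walsh coefficients are small. To obtain a poor local minimum, we therefore need a cubic function whose bias $\tau$ is small and positive, yet much larger than the rest of its spectrum.

### 3.3 Norm bindings

Let $q=2^e$ with $e\ge1$, and regard $\mathbb F_{q^3}$ as a vector space over $\mathbb F_2$. Its norm to $\mathbb F_q$ is $\operatorname{Nm}z=z\,z^q\,z^{q^2}$. We define

$$
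\alpha_q(z)=\operatorname{Tr}_{\mathbb F_q/\mathbb F_2}(\operatorname{Nm}z).
$$

Each factor of the norm is $\mathbb F_2$-linear in $z$, so $\alpha_q$ has degree at most three. We call $B_{\alpha_q}$ the *norm binding*. At $q=2$ every nonzero element has norm one, and we recover the octonions.

Identifying $\xi\cdot z$ with the absolute trace of $\xi z$, we have (Appendix B.3)

$$
\tau=\frac{q+1}{q^2},\qquad
\hat\alpha_q(\xi)=\frac{\operatorname{Kl}(\operatorname{Nm}\xi)}{q^2}\quad(\xi\ne0), \tag{4}
$$

where

$$
\operatorname{Kl}(c)=\sum_{t\in\mathbb F_q^\times}(-1)^{\operatorname{Tr}(t+c/t)}
$$

is a Kloosterman sum. Weil's bound $|\operatorname{Kl}(c)|\le2\sqrt q$ supplies the separation we need. The bias has order $q^{-1}$, while all other coefficients are $O(q^{-3/2})$.

**Result 3** (Appendix B.3). *For every $L\ge1$ and every $q=2^e\ne8$, the norm binding is a nondegenerate minimum in dimension $N=q^3$, with*

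$$
\ell_a=\ell_b=\frac{Lq^2-q-1}{(L+1)q^2-q-1}. \tag{5}
$$

*No orthogonal changes of basis split it into a direct sum of smaller bindings. At $q=8$, the norm binding is not a local minimum.*

| $q$ | $N$ | $\tau$ | $\gamma_-$ | Error at $L=1$ | Local minimum |
|---|---|---|---|---|---|
| 2 | 8 | $3/4$ | $0$ | $1/5$ | yes |
| 4 | 64 | $5/16$ | $1/16$ | $11/27\approx0.407$ | yes |
| 8 | 512 | $9/64$ | $5/64$ | $55/119\approx0.462$ | no |
| 16 | 4096 | $17/256$ | $5/256$ | $239/495\approx0.483$ | yes |
| 32 | 32768 | $33/1024$ | $9/1024$ | $991/2015\approx0.492$ | yes |

Thus, for one pair, there is already a local minimum at $N=64$ with more than twice the octonion error. As $q$ grows, Eq. 5 tends to $\ell_{\rm HRR}$.

## 4 The landscape under large $N$

### 4.1 Block-wise combinations

Bindings can be combined by applying them to disjoint sets of coordinates. Stability of the blocks does not immediately give stability of their direct sum, because a perturbation can couple different blocks. The following condition controls these couplings.

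**Result 4** (Appendix C.1). *Let $B_{\alpha^{(r)}}$ be finitely many cubic bindings that are nondegenerate minima, with parameters $\lambda_r,\tau_r,\gamma_{-,r}$. If*

$$
\max_r\lambda_r\gamma_{-,r}<\min_r\lambda_r\tau_r, \tag{6}
$$

*then their direct sum is a nondegenerate minimum. Its errors are the dimension-weighted means of the errors of the blocks.*

For quaternions and octonions, $\gamma_-=0$. Every block-wise mixture of the two is therefore a local minimum of $\ell$, in agreement with the perturbation experiments of Hiratani and Sompolinsky (2022). Result 3 also yields local minima in every dimension divisible by $q^3$.

For large $q$, restricting $\alpha_q$ to a hyperplane preserves Eq. 3 and produces further blocks. Mixing these gives many local minima throughout the range between the octonion binding and HRR.

**Result 5** (Appendix C.2). *Fix $L\ge1$ and a nonempty open interval $J\subset(\ell_{\rm oct},\ell_{\rm HRR})$. There is $c>0$ such that, for all sufficiently large $N$ divisible by eight, there are at least*

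$$
\exp\big(cN^{1/7}\big)
$$

*inequivalent nondegenerate minima with $P=Q=R$ and $\ell_a=\ell_b\in J$.*

### 4.2 Upper bound on the error of a local minimum

Can a local minimum be substantially worse than HRR? Under $P=Q=R$, it cannot.

**Result 6** (Appendix A.2). *If $P=Q=R=T$ is a local minimum of $\ell$, even just among triples of equal tensors, then*

$$
\ell\le\ell_{\rm HRR}+\frac2N .
$$

Results 5 and 6 answer our question for this class. For fixed $L$, the largest error of a local minimum with $P=Q=R$ tends to exactly $L/(L+1)$ as $N\to\infty$ through multiples of eight.

### 4.3 Convergence of the fixed-point algorithm

One sweep of Algorithm 1 of Hiratani and Sompolinsky (2022) minimizes $\ell_a$ over $Q$ and then over $P$, and next minimizes $\ell_b$ over $R$ and then over $P$. Its steps need not decrease $\ell$. Moreover, for $q\ge4$ the norm binding is not a local minimum of $\ell_a$ alone (Appendix B.2). Attraction therefore requires a separate argument, which shows that the directions amplified by one half of the sweep are damped by the other half.

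**Result 7** (Appendix D). *Fix $L\ge1$, and let $q$ be a sufficiently large power of two. Let $B$ be the direct sum of any number of copies of $B_{\alpha_q}$. From every initial $P$ in an open neighborhood of $B$, the algorithm converges geometrically to a triple equivalent to $(B,B,B)$. Its errors converge to Eq. 5.*

## 5 Discussion

We have shown that the quadratic binding problem has stable, indecomposable solutions in arbitrarily high dimensions. Hurwitz's theorem ends the list of composition algebras at the octonions, but the octonions also begin an infinite list of local minima. Along this list, the advantage over HRR vanishes. Convergence and robustness to sufficiently small perturbations thus do not certify that a learned binding is appreciably better than HRR.

Several ingredients are known. The algebras in Eq. 2 and their cubic generating functions come from Morier-Genoud and Ovsienko (2011), and are closely related to the code loops of Griess (1986). The four-sign identity in Appendix B.1 was used for one series of these algebras by Lenzhen, Morier-Genoud and Ovsienko (2011). Following Yuzvinsky (1981), they applied it to construct exact sums-of-squares formulas on subspaces. Eq. 4 is a standard Gauss sum calculation, and related links between cubic norms and Kloosterman sums appear in Moisio (2008). Our contribution is the connection between the Walsh spectrum and stability, and the local minima that it produces.

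Under $P=Q=R$, the loss is a quartic potential of the $O(N)^3$ tensor model (Carrozza and Tanasa, 2016). Benedetti and Costa (2020) constructed high-dimensional critical points of that model from Wigner $3jm$ symbols. They diagonalized the Hessian at zero tetrahedral coupling and reduced it to block form otherwise. Here the tetrahedral term is essential for stability, and the three tensors vary independently.

Our analysis assumes Gaussian inputs and $\dim\boldsymbol c=N$. It does not determine how often a random initialization reaches the new minima, and it makes no claim about errors below $\ell_{\rm oct}$. We also do not know whether Result 6 extends to local minima with unequal tensors.

# Appendix

## A Expansion of the loss

### A.1 First and second variations

Inner products and norms of tensors and $N\times N$ matrices are Frobenius. Norms of operators on tensors are operator norms. We write $X\cdot_mT$ for the action of a matrix $X$ on the $m$-th index of $T$.

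Let $\rho_1(U,V)_{ii'}=\sum_{jk}U_{ijk}V_{i'jk}$, and define $\rho_2,\rho_3$ similarly. The Gaussian average computed by Hiratani and Sompolinsky (2022, Appendix A.1) is

$$
\begin{aligned}
N\ell_a={}&N-2\langle P,Q\rangle+\|\rho_1(P,Q)\|^2+L\langle\rho_3(P,P),\rho_3(Q,Q)\rangle\\
&+\sum Q_{ijk}Q_{ij'k'}P_{i'jk'}P_{i'j'k}.
\end{aligned} \tag{7}
$$

This is symmetric in $P$ and $Q$. The formula for $\ell_b$ follows by replacing $Q$ with $R$ and exchanging the first two indices.

Fix a tensor $T$, and let $\rho_m$ denote the operator $u\mapsto\rho_m(T,T)\cdot_mu$. Define three self-adjoint operators by summing over the primed indices:

$$
\begin{aligned}
(\Gamma_1u)_{ijk}&=\sum u_{ij'k'}T_{i'jk'}T_{i'j'k},\\
(\Gamma_2u)_{ijk}&=\sum T_{ij'k'}u_{i'jk'}T_{i'j'k},\\
(\Gamma_3u)_{ijk}&=\sum T_{ij'k'}T_{i'jk'}u_{i'j'k}.
\end{aligned}
$$

The operator $\Gamma_m$ does not act on the $m$-th index, and $\Gamma_1T=\Gamma_2T=\Gamma_3T$.

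Put $(P,Q,R)=(T+u,T+v,T+w)$. The first-order term of Eq. 7 is

$$
2\langle u+v,(\rho_1+L\rho_3+\Gamma_1-1)T\rangle, \tag{8}
$$

and its second-order term is

$$
\begin{aligned}
V_a(u,v)={}&\langle u,(L\rho_3+\Gamma_1)u\rangle+\langle v,(L\rho_3+\Gamma_1)v\rangle\\
&-2\langle u,(1-\rho_1-\Gamma_2-\Gamma_3)v\rangle
+\|\rho_1(u,T)+\rho_1(T,v)\|^2\\
&+4L\langle\operatorname{sym}\rho_3(u,T),\operatorname{sym}\rho_3(v,T)\rangle .
\end{aligned} \tag{9}
$$

Here $\operatorname{sym}X=(X+X^T)/2$, and we put $\operatorname{skew}X=X-\operatorname{sym}X$. The second-order term $V_b(u,w)$ of $N\ell_b$ is obtained by exchanging the subscripts 1 and 2.

At a critical point, tangent vectors to the orbit lie in the kernel of the Hessian. Their $u$-components are the tensors $X\cdot_1T+Y\cdot_2T+Z\cdot_3T$, with $X,Y$ skew and $Z$ arbitrary. The orthogonal complement of these tensors is

$$
\mathcal S=\{u:\ \rho_1(u,T)\text{ and }\rho_2(u,T)\text{ are symmetric},\ \rho_3(u,T)=0\}.
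$$

Every perturbation differs by a tangent vector from one with $u\in\mathcal S$. To prove that $T$ is a nondegenerate minimum, it therefore suffices to show that $V_a+V_b$ is positive definite on triples with $u\in\mathcal S$.

We will repeatedly use the following identity, in which $S,K$ are self-adjoint, $p=u+v$ and $d=v-u$:

$$
\langle u,Su\rangle+\langle v,Sv\rangle-2\langle u,Kv\rangle
=\tfrac12\langle p,(S-K)p\rangle+\tfrac12\langle d,(S+K)d\rangle . \tag{10}
$$

### A.2 Upper bound on the error

Let $M=\|T\|^2$. Along $P=Q=R=tT$, the function $N\ell$ has the form $N-2t^2M+t^4F$. Stationarity at $t=1$ gives $F=M$, so

$$
\ell=1-M/N. \tag{11}
$$

Now take $u=v=w$ with independent centered Gaussian entries of variance $N^{-2}$. For each $m$, direct summation gives

$$
\mathbb E\|u\|^2=N,\qquad
\mathbb E\langle u,\rho_mu\rangle=M,\qquad
\mathbb E\langle u,\Gamma_mu\rangle=M/N,
$$

$$
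4\,\mathbb E\|\operatorname{sym}\rho_m(u,T)\|^2=2M(N^{-1}+N^{-2}).
$$

Thus

$$
\tfrac12\mathbb EV_a=\tfrac12\mathbb EV_b=-N+M(L+1+\delta),
$$

where $\delta=(L+1)(N^{-1}+N^{-2})+3/N\le(2L+5)/N$. At a local minimum this expectation is nonnegative. Hence

$$
\frac MN\ge\frac1{L+1+\delta}\ge\frac1{L+1}-\frac{2L+5}{(L+1)^2N}\ge\frac1{L+1}-\frac2N .
$$

Together with Eq. 11, this proves Result 6.

## B Cubic bindings

In this appendix, $\rho_m$ and $\Gamma_m$ refer to the unscaled tensor $T=T_\alpha$.

### B.1 Spectrum and fixed-point condition

Eq. 2 gives $\rho_m=1$. The map $X\mapsto X\cdot_mT$ is therefore an isometry, and the orthogonal projection onto its range is

$$
\pi_mu=\rho_m(u,T)\cdot_mT.
$$

The function $f$ satisfies

$$
f(x,y)+f(x+z,y)+f(x,y+z)+f(x+z,y+z)=\alpha(z). \tag{12}
$$

This is immediate for the bilinear terms in Eq. 1. The term $x_ix_jy_k$ contributes $(x_iz_j+z_ix_j+z_iz_j)z_k$ to the left side. After its two companions are added, every term containing $x$ occurs twice, while $z_iz_jz_k$ occurs three times. This proves Eq. 12.

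As a matrix on pairs of indices, $\Gamma_3$ connects $(x,y)$ only to the pairs $(x+z,y+z)$. By Eq. 12, the corresponding entry is

$$
\frac1N(-1)^{f(x,y+z)+f(x+z,y)}
=\frac1N(-1)^{f(x,y)}(-1)^{\alpha(z)}(-1)^{f(x+z,y+z)}.
$$

On each set $x+y=k$, this matrix is conjugate by signs to convolution with $(-1)^\alpha/N$. Its eigenvectors are

$$
(-1)^{f(x,y)+\xi\cdot x}\delta_{x+y,k}, \tag{13}
$$

with eigenvalues $\hat\alpha(\xi)$. Those with $\xi=0$ are proportional to the slices of $T$.

Eq. 12 describes the product of the signs at the four triples $(x,y,k)$, $(x,y+z,k+z)$, $(x+z,y,k+z)$ and $(x+z,y+z,k)$, where $x+y+k=0$. This description is symmetric in the three positions, so the same argument applies to $\Gamma_1$ and $\Gamma_2$.

We conclude that $\Gamma_m=-\tau$ on the range of $\pi_m$, and that its eigenvalues on the orthogonal complement are $\hat\alpha(\xi)$, $\xi\ne0$.

At $\sqrt\lambda\,T$, Eq. 8 vanishes because $\lambda(1+L-\tau)=1$. Eq. 7 gives $\ell_a=1-2\lambda+\lambda^2(1+L-\tau)=1-\lambda$. The same holds for $\ell_b$, which proves Result 1.

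### B.2 Stability of a single block

Evaluate Eq. 9 at $\sqrt\lambda\,T$, using $1-\lambda=\lambda(L-\tau)$. For $u\in\mathcal S$, we have $\pi_3u=0$ and

$$
\begin{aligned}
V_a/\lambda={}&\langle u,(L+\Gamma_1)u\rangle+\langle v,(L+\Gamma_1)v\rangle\\
&-2\langle u,(L-\tau-\Gamma_2-\Gamma_3)v\rangle+\|\pi_1(u+v)\|^2 .
\end{aligned} \tag{14}
$$

**Sufficiency of Eq. 3.** Put $\sigma=\tau-\gamma_-\in(0,1/4]$ and $G_m=\Gamma_m+\sigma\pi_m$. The spectrum of $G_m$ lies in $[-\gamma_-,\gamma_+]$. By Eq. 10,

$$
\begin{aligned}
V_a/\lambda={}&\tfrac12\langle p,(\tau+G_1+G_2+G_3)p\rangle
+\tfrac12\langle d,(2L-\tau+G_1-G_2-G_3)d\rangle\\
&+\|\pi_1p\|^2-\sigma\big(\|\pi_1u\|^2+\|\pi_1v\|^2\big)-2\sigma\langle\pi_2u,\pi_2v\rangle .
\end{aligned}
$$

The first term is at least $\frac12(\tau-3\gamma_-)\|p\|^2$. Since $2L-\tau-\gamma_--2\gamma_+\ge5/4$, the second is at least

$$
\tfrac58\|d\|^2\ge\tfrac12\|\pi_1d\|^2+\tfrac18\|\pi_2d\|^2 . \tag{15}
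$$

Apply the same bounds to $V_b$, with $p'=u+w$ and $d'=w-u$. Substituting $v=u+d$ and $w=u+d'$ in the projected terms gives

$$
\begin{aligned}
(V_a+V_b)/\lambda\ge{}&\tfrac12(\tau-3\gamma_-)\big(\|p\|^2+\|p'\|^2\big)\\
&+H_\sigma(\pi_1u,\pi_1d,\pi_1d')+H_\sigma(\pi_2u,\pi_2d',\pi_2d),
\end{aligned}
$$

where

$$
H_\sigma(x,y,z)=(4-4\sigma)\|x\|^2+(4-2\sigma)\langle x,y\rangle
+(\tfrac32-\sigma)\|y\|^2-2\sigma\langle x,z\rangle+\tfrac18\|z\|^2 .
$$

This form is affine in $\sigma$, and it is positive definite at both endpoints:

$$
\begin{aligned}
H_0&=\|2x+y\|^2+\tfrac12\|y\|^2+\tfrac18\|z\|^2,\\
H_{1/4}&=\tfrac54\|y+\tfrac75x\|^2+\tfrac18\|z-2x\|^2+\tfrac1{20}\|x\|^2 .
\end{aligned}
$$

Hence $V_a+V_b\ge0$. If it vanishes, then $p=p'=0$ and $\pi_1d=\pi_2d=0$. Equality must also hold in Eq. 15, so $d=0$. Thus $u=v=w=0$, proving part 1 of Result 2.

**Quaternions and octonions.** Here $\hat\alpha(\xi)=h$ for every $\xi\ne0$, where $h=2/N=1-\tau$. Thus $\Gamma_m=h-\pi_m$. With $D=\pi_1-\pi_2$, Eq. 14 becomes

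$$
V_a/\lambda=(L-1)\|u-v\|^2+(1+h)\big(\|u\|^2+\|v\|^2\big)+2\langle v,(h+D)u\rangle .
$$

The formula for $V_b$ has $w$ and $-D$ in place of $v$ and $D$. Drop the terms containing $L-1$ and complete the squares in $v$ and $w$. Since $\|D\|\le1$, the remainder is

$$
2(1+h)\|u\|^2-\frac{2h^2\|u\|^2+2\|Du\|^2}{1+h}\ge\frac{4h}{1+h}\|u\|^2 .
$$

This proves part 2.

**Unstable directions.** Suppose that $\xi_1,\xi_2,\xi_3$ are nonzero and sum to zero. Set

$$
u_{xyk}=(-1)^{\xi_2\cdot x+\xi_1\cdot y}T_{xyk}.
$$

By Eq. 13 and its analogues, $\pi_mu=0$ and $\Gamma_mu=\hat\alpha(\xi_m)u$ for all $m$. Therefore

$$
V_a(u,u)=V_b(u,u)=2\lambda\Big(\tau+\sum_m\hat\alpha(\xi_m)\Big)\|u\|^2,
$$

which proves part 3.

Taking instead $\xi_2=0$ and $\xi_1=\xi_3=\xi\ne0$ gives $u\in\mathcal S$, $\pi_1u=0$ and $V_a(u,u)=4\lambda\hat\alpha(\xi)\|u\|^2$. Thus $B_\alpha$ is not a local minimum of $\ell_a$ alone when $\gamma_->0$.

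### B.3 Walsh spectrum of the norm

Let $\chi(t)=(-1)^{\operatorname{Tr}t}$ on $\mathbb F_q$. For a character $\omega$ of $\mathbb F_q^\times$, put $g(\omega)=\sum_{t\ne0}\omega(t)\chi(t)$. We use three published facts.

- In characteristic two, $g(\omega)g(\bar\omega)=q$ for nontrivial $\omega$. For the trivial character, $g(\omega)=-1$.
- By the Hasse–Davenport relation, the Gauss sum of $\omega\circ\operatorname{Nm}$ over $\mathbb F_{q^3}$ is $g(\omega)^3$. For both facts, see Lidl and Niederreiter (1997, Chapter 5).
- For $q=2^e\ge4$, the values of $\operatorname{Kl}(c)$, $c\ne0$, are exactly the integers congruent to 3 modulo 4 in $[-2\sqrt q,2\sqrt q]$ (Lachaud and Wolfmann, 1990).

The norm takes each nonzero value $q^2+q+1$ times. Hence $q^3\hat\alpha_q(0)=1-(q^2+q+1)$, which gives the first half of Eq. 4.

Multiplicative Fourier inversion gives, for $t,c\ne0$,

$$
\chi(t)=\frac1{q-1}\sum_\omega g(\bar\omega)\omega(t),\qquad
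\operatorname{Kl}(c)=\frac1{q-1}\sum_\omega g(\omega)^2\bar\omega(c).
$$

For $\xi\ne0$ and $c=\operatorname{Nm}\xi$, it follows that

$$
\begin{aligned}
q^3\hat\alpha_q(\xi)
&=1+\frac1{q-1}\sum_\omega g(\bar\omega)g(\omega)^3\bar\omega(c)\\
&=1+\frac1{q-1}\Big(q\sum_\omega g(\omega)^2\bar\omega(c)-(q-1)\Big)
=q\operatorname{Kl}(c).
\end{aligned}
$$

This proves Eq. 4. We now check stability.

- For $q=2$, part 2 of Result 2 applies.
- For $q=4$, we have $(\tau,\gamma_-,\gamma_+)=(5,1,3)/16$, which satisfies Eq. 3.
- For $q\ge16$, we have $\gamma_\pm\le\tau\le17/256$, so only $3\gamma_-<\tau$ needs checking. The smallest Kloosterman sums at $q=16$ and $q=32$ are $-5$ and $-9$, and $15<17$, $27<33$. For $q\ge64$, we use $6\sqrt q<q+1$.

For $q=8$, consider the polynomials $X^3+cX^2+(c+1)X+1$ with $c\in\mathbb F_8$. Each takes the value one at both 0 and 1. Each of the other six field elements is a root for exactly one $c$, so at least two of these polynomials are irreducible. A root $\zeta$ of an irreducible one satisfies $\operatorname{Nm}\zeta=\operatorname{Nm}(1+\zeta)=1$.

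Choose $\xi$ with $\operatorname{Kl}(\operatorname{Nm}\xi)=-5$. The three frequencies $\xi,\ \xi\zeta,\ \xi(1+\zeta)$ sum to zero and give $\tau+\sum_m\hat\alpha_8(\xi_m)=(9-15)/64<0$. Part 3 of Result 2 applies.

Finally, every Kloosterman sum here is odd, so $\Gamma_m$ is invertible. For a nontrivial direct sum, at least one $\Gamma_m$ has a kernel, since it vanishes on pairs of indices from different blocks. The spectra of the $\Gamma_m$ are preserved by orthogonal changes of basis. This completes the proof of Result 3.

## C Block-wise combinations

### C.1 Stability of a direct sum

Let $T=\bigoplus_rB_{\alpha^{(r)}}$. In this subsection, $\rho_m$ and $\Gamma_m$ refer to this scaled tensor. Criticality and the value of the errors follow block by block from Eqs. 7 and 8.

The *sector* $(r,s,t)$ consists of tensors whose three indices lie in blocks $r,s,t$. On this sector, $\rho_1,\rho_2,\rho_3$ equal $\lambda_r,\lambda_s,\lambda_t$. The operator $\Gamma_1$ preserves the sector and vanishes unless $s=t$, in which case its eigenvalues are $\lambda_s\hat\alpha^{(s)}(\xi)$. Analogous statements hold for $\Gamma_2$ and $\Gamma_3$. In particular, at most one $\Gamma_m$ is nonzero on a sector other than the diagonal sectors $(r,r,r)$.

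Define

$$
\mathcal U_m=\{X\cdot_mT:\ X\text{ has zero diagonal blocks}\}.
$$

These spaces lie in sectors of the forms $(r,s,s)$, $(s,r,s)$ and $(s,s,r)$, respectively, with $r\ne s$. Let $\mathcal W$ be the orthogonal complement of these spaces and the diagonal sectors.

All $\rho_m$ and $\Gamma_m$ preserve this decomposition. The diagonal blocks of $\rho_m(u,T)$ depend only on the diagonal sectors of $u$, and its other blocks depend only on the $\mathcal U_m$-component. By Eq. 9, $V_a$ and $V_b$ split over the decomposition. On the diagonal sectors, the required positivity holds by assumption.

**The space $\mathcal U_3$.** Subtracting a tangent vector of the $GL(N)$ action, we may assume $u=0$. Then

$$
V_a+V_b=L\langle v,\rho_3v\rangle+L\langle w,\rho_3w\rangle,
$$

which is positive definite.

On the three remaining spaces, $\rho_3(u,T)=0$, and Eqs. 9 and 10 give

$$
2V_a=\langle p,D_+p\rangle+\langle d,D_-d\rangle
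+2\|\operatorname{sym}\rho_1(p,T)\|^2+2\|\operatorname{skew}\rho_1(d,T)\|^2, \tag{16}
$$

where

$$
D_+=\rho_1+L\rho_3-1+\Gamma_1+\Gamma_2+\Gamma_3,\qquad
D_-=1-\rho_1+L\rho_3+\Gamma_1-\Gamma_2-\Gamma_3 .
$$

The operator $D_-$ is positive definite on these spaces. To see this, note that $1-\lambda_r=\lambda_r(L-\tau_r)>0$ and that all Walsh coefficients have modulus at most one. This settles every sector except $(s,s,r)$. There the eigenvalues of $D_-$ are

$$
L\lambda_r+\lambda_s\big(L+\hat\alpha^{(s)}(0)-\hat\alpha^{(s)}(\xi)\big)>0,
$$

because $\hat\alpha(0)-\hat\alpha(\xi)$ is either zero or the mean of $(-1)^\alpha$ over an affine hyperplane.

**The space $\mathcal W$.** Since $(L+1)\lambda_r-1=\lambda_r\tau_r$, Eq. 6 gives

$$
D_+\succeq\min_r\lambda_r\tau_r-\max_r\lambda_r\gamma_{-,r}>0 .
$$

Thus $V_a$ is positive definite in $(u,v)$, and likewise $V_b$ in $(u,w)$.

**The spaces $\mathcal U_1$ and $\mathcal U_2$.** On the part of $\mathcal U_2$ in sector $(s,r,s)$, we have $D_+=(L+1-\tau_s)\lambda_s-1=0$. Hence $V_a\ge0$ on $\mathcal U_2$, with equality only if $v=u$.

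On $\mathcal U_1$, write $p=X\cdot_1T$, and let $\lambda_i$ denote the value of $\lambda$ for the block containing index $i$. On sector $(r,s,s)$ of this space, $D_+=\lambda_r-\lambda_s$. Also $\rho_1(p,T)_{ij}=X_{ij}\lambda_j$. The terms of Eq. 16 containing $p$ therefore sum to

$$
\sum_{i,j}\lambda_j(\lambda_i-\lambda_j)X_{ij}^2
+\frac12\sum_{i,j}(X_{ij}\lambda_j+X_{ji}\lambda_i)^2
=\frac12\sum_{i,j}\lambda_i\lambda_j(X_{ij}+X_{ji})^2 .
$$

Hence $V_a\ge0$ on $\mathcal U_1$, with equality only if $v=u$ and $X$ is skew.

The same statements hold for $V_b$ with the two spaces exchanged. On either space, $V_a+V_b$ thus vanishes only when $u=v=w$ is an infinitesimal rotation of $T$. This proves Result 4.

### C.2 Counting local minima

Let $q$ be a large power of four. There are $\sqrt q$ integers $\kappa\equiv3\pmod4$ with $|\kappa|\le2\sqrt q$. For each of them, choose $\eta\ne0$ with $\operatorname{Kl}(\operatorname{Nm}\eta)=\kappa$, and let $\beta_\kappa$ be the restriction of $\alpha_q$ to the hyperplane $\eta\cdot z=0$.

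The Walsh coefficients of $\beta_\kappa$ are $\hat\alpha_q(\xi)+\hat\alpha_q(\xi+\eta)$, indexed by the cosets of $\{0,\eta\}$. Thus $B_{\beta_\kappa}$ has dimension $q^3/2$ and parameters

$$
\tau=\frac{q+1-\kappa}{q^2},\qquad \gamma_\pm\le4q^{-3/2}.
$$

For large $q$, each $\beta_\kappa$ satisfies Eq. 3. Moreover, every collection of these blocks, copies of $B_{\alpha_q}$ and octonion blocks satisfies Eq. 6.

Choose $\theta\in(0,1)$ such that $\ell_*=\theta\ell_{\rm HRR}+(1-\theta)\ell_{\rm oct}$ lies in $J$. Choose $0<\epsilon<1-\theta$ with $[\ell_*-2\epsilon,\ell_*+2\epsilon]\subset J$. Given a large multiple $N$ of eight, let $q$ be the largest power of four with $q^{7/2}\le\epsilon N$.

For each subset of the values of $\kappa$, form the direct sum of:

1. one block $B_{\beta_\kappa}$ for each $\kappa$ in the subset;
2. $\lfloor\theta N/q^3\rfloor$ copies of $B_{\alpha_q}$;
3. octonion blocks on all remaining coordinates.

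The first group occupies at most $\epsilon N$ coordinates, and all block dimensions are multiples of eight. By Result 4, each sum is a nondegenerate minimum. Its error is within $\epsilon+o(1)$ of $\ell_*$, so it lies in $J$ for large $N$.

The spectrum of $\rho_1(P,Q)$ is invariant under equivalence, and here it consists of the numbers $\lambda_r=1/(L+1-\tau_r)$. The values of $\kappa$ are distinct and nonzero, so all the block types have distinct $\tau_r$. Different subsets therefore give inequivalent minima. Their number is

$$
2^{\sqrt q}\ge2^{(\epsilon N)^{1/7}/2},
$$

which proves Result 5.

## D Local convergence of the fixed-point algorithm

Write $B=\sqrt\lambda\,T$, and define $\Gamma_m$ and $\pi_m$ from the unscaled direct sum $T$. The spectral description in Appendix B.1 remains valid, with zero as a possible additional eigenvalue. Eq. 14 also remains valid. By Eq. 4, $\|\Gamma_m\|\le\tau$ and $\gamma_-=o(\tau)$ as $q\to\infty$. In the estimates in $\tau$ below, implied constants depend only on $L$.

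Let $\Psi_a(P)$ minimize $\ell_a(P,\cdot)$, and define $\Psi_b$ similarly. At $P=B$, the quadratic part of the first problem is a positive multiple of $S=L+\Gamma_1+\pi_1$, which is positive definite. Thus $\Psi_a$, and likewise $\Psi_b$, is smooth near $B$ and fixes $B$. Since Eq. 7 is symmetric in $P$ and $Q$, one sweep acts on $P$ as $\Psi_b^2\circ\Psi_a^2$.

Both maps send $(g_1\otimes g_2\otimes g_3)B$ to $(g_1\otimes g_2\otimes g_3^{-T})B$. The sweep therefore fixes the orbit of $B$ pointwise, and the derivatives $J_a,J_b$ at $B$ preserve its tangent space $\mathcal S^\perp$. We show that the sweep contracts the quotient by this space, which we identify with $\mathcal S$.

Put $W=\tau+\Gamma_1+\Gamma_2+\Gamma_3$, so that $\|W\|\le4\tau$. Minimizing Eq. 14 over $v$ and using $S^{-1}\pi_1=\lambda\pi_1$, we get

$$
J_au=u-2\lambda\pi_1u-S^{-1}Wu\qquad(u\in\mathcal S). \tag{17}
$$

For $\|u\|=O(1)$, we have $S^{-1}u=u/L+O(\|\pi_1u\|+\tau)$. Consequently,

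$$
\|J_au\|^2=\|u\|^2-4\lambda(1-\lambda)\|\pi_1u\|^2-\frac2L\langle u,Wu\rangle
+O\big(\tau\|\pi_1u\|+\tau^2\big). \tag{18}
$$

The same formulas hold for $J_b$ with the subscripts 1 and 2 exchanged.

Take a unit vector $u_0\in\mathcal S$. Obtain $u_1,\dots,u_4$ by applying $J_a,J_a,J_b,J_b$ in turn, each followed by orthogonal projection onto $\mathcal S$. Put

$$
E^2=\|\pi_1u_0\|^2+\|\pi_1u_1\|^2+\|\pi_2u_2\|^2+\|\pi_2u_3\|^2 .
$$

By Eq. 17, all $\|u_i\|$ are $O(1)$, and $\|u_i-u_j\|=O(E+\tau)$. It follows that, for every $i$,

$$
\|u_i\|=1+O(E+\tau),\qquad \|\pi_1u_i\|+\|\pi_2u_i\|=O(E+\tau).
$$

Since $\Gamma_m\succeq-\gamma_--\tau\pi_m$ and $\pi_3u_i=0$, we obtain

$$
\langle u_i,Wu_i\rangle\ge\tau-3\gamma_--O(\tau E+\tau^2).
$$

Projection does not increase norms. Summing Eq. 18 over the four steps therefore gives

$$
\begin{aligned}
\|u_4\|^2&\le1-4\lambda(1-\lambda)E^2-\frac8L(\tau-3\gamma_-)+O(\tau E+\tau^2)\\
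&\le1-\frac8L(\tau-3\gamma_-)+O(\tau^2).
\end{aligned}
$$

In the last step we completed the square in $E$, using $4\lambda(1-\lambda)\to4L/(L+1)^2>0$. For large $q$, the right side is less than one, uniformly in $u_0$ and in the number of blocks.

Choose local coordinates $(x,y)$ centered at $B$, with $y\in\mathcal S$, in which the orbit is $y=0$. Because the orbit is fixed pointwise, the sweep has the form

$$
(x,y)\longmapsto\big(x+O(\|y\|),\ A(x)y+O(\|y\|^2)\big),
$$

where $A$ is continuous and $\|A(0)\|<1$. For initial points sufficiently close to $B$, the coordinate $y$ decays geometrically. The increments of $x$ are summable, with a sum small enough to keep the iterates in the chart. Thus $P$ converges geometrically to a point of the orbit, and $Q,R$ converge to the corresponding unbinding tensors. This proves Result 7.

## References

Albuquerque, H. and Majid, S. (1999). Quasialgebra structure of the octonions. *Journal of Algebra*, 220:188–224.

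Benedetti, D. and Costa, I. (2020). $SO(3)$-invariant phase of the $O(N)^3$ tensor model. *Physical Review D*, 101. arXiv:1912.07311.

Carrozza, S. and Tanasa, A. (2016). $O(N)$ random tensor models. *Letters in Mathematical Physics*, 106:1531–1559.

Griess, R. L. (1986). Code loops. *Journal of Algebra*, 100:224–234.

Hiratani, N. and Sompolinsky, H. (2022). Optimal quadratic binding for relational reasoning in vector symbolic neural architectures. arXiv:2204.07186.

Lachaud, G. and Wolfmann, J. (1990). The weights of the orthogonals of the extended quadratic binary Goppa codes. *IEEE Transactions on Information Theory*, 36:686–692.

Lenzhen, A., Morier-Genoud, S., and Ovsienko, V. (2011). New solutions to the Hurwitz problem on square identities. *Journal of Pure and Applied Algebra*, 215. arXiv:1007.2337.

Lidl, R. and Niederreiter, H. (1997). *Finite Fields*, second edition. Cambridge University Press.

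Moisio, M. (2008). Kloosterman sums, elliptic curves, and irreducible polynomials with prescribed trace and norm. *Acta Arithmetica*, 132:329–350.

Morier-Genoud, S. and Ovsienko, V. (2011). A series of algebras generalizing the octonions and Hurwitz–Radon identity. *Communications in Mathematical Physics*, 306. arXiv:1003.0429.

Plate, T. A. (1995). Holographic reduced representations. *IEEE Transactions on Neural Networks*, 6:623–641.

Smolensky, P. (1990). Tensor product variable binding and the representation of symbolic structures in connectionist systems. *Artificial Intelligence*, 46:159–216.

Yuzvinsky, S. (1981). Orthogonal pairings of Euclidean spaces. *Michigan Mathematical Journal*, 28:131–145.
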